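# A Short Proof of Mosco Stability for the Generalized Proximal Mapping

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a Legendre function on a reflexive Banach space. Let $\varphi_n$ and $\varphi$ be lower semicontinuous convex functions, each finite somewhere in $\operatorname{int}\operatorname{dom} f$ and bounded from below on $\operatorname{dom} f$. Suppose that $\varphi_n$ Mosco-converges to $\varphi$ and that $\xi_n\to\xi$ in $\operatorname{int}\operatorname{dom} f^*$. Butnariu, Resmerita and Sabach showed, under three further hypotheses, that the envelopes converge and that $\mathrm{Prox}^f_{\varphi_n}(\xi_n)$ tends to $\mathrm{Prox}^f_{\varphi}(\xi)$ weakly, and strongly if $f$ is totally convex. We give a short elementary proof which needs none of the three hypotheses. All conclusions come from the vanishing of one Bregman distance, which is proved by an intermediate value argument on a segment.

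*Mathematics Subject Classification.* Primary: 52A41, 90C48; Secondary: 49K40, 90C31.

*Key words and phrases.* Bregman distance, Legendre function, Mosco convergence, proximal mapping, total convexity.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with norm $\|\cdot\|$, and $X^*$ is its dual with norm $\|\cdot\|_*$. We fix a proper, lower semicontinuous, convex function $f:X\to(-\infty,+\infty]$ with Fenchel conjugate $f^*$. *The function $f$ is always assumed to be Legendre.*

**1.1 Background on Legendre functions.** By [3, Theorems 5.4 and 5.6], being Legendre means that

$$\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom} f\neq\varnothing,\qquad \operatorname{dom}\partial f^*=\operatorname{int}\operatorname{dom} f^*\neq\varnothing,$$

and that $f$ and $f^*$ are Gâteaux differentiable on these respective sets. They are also continuous there, being lower semicontinuous convex functions on Banach spaces. Since $\partial f^*=(\partial f)^{-1}$, the gradient $\nabla f$ is a bijection of $\operatorname{int}\operatorname{dom} f$ onto $\operatorname{int}\operatorname{dom} f^*$, with inverse $\nabla f^*$.

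For $\xi\in\operatorname{int}\operatorname{dom} f^*$ and $x\in X$, put

$$W^f(\xi,x):=f(x)-\langle\xi,x\rangle+f^*(\xi).$$

By the Fenchel–Young inequality and its equality case,

$$W^f(\xi,x)\ge 0,\ \text{ with equality if and only if } x=\nabla f^*(\xi). \tag{1.1}$$

The function $f$ is *totally convex* [6] if, for all $x\in\operatorname{int}\operatorname{dom} f$ and $t>0$,

$$\nu_f(x,t):=\inf\{W^f(\nabla f(x),y):\|y-x\|=t\}>0 .$$

**1.2 The proximal mapping and the envelope.** As in [8], $\mathcal F_f$ is the class of proper, lower semicontinuous, convex functions $\varphi:X\to(-\infty,+\infty]$ which are finite at some point of $\operatorname{int}\operatorname{dom} f$ and bounded from below on $\operatorname{dom} f$.

For $\varphi\in\mathcal F_f$ and $\xi\in\operatorname{int}\operatorname{dom} f^*$, the function $\varphi+W^f(\xi,\cdot)$ has exactly one minimizer $\hat x$, and

$$\hat x\in\operatorname{int}\operatorname{dom} f,\qquad \xi-\nabla f(\hat x)\in\partial\varphi(\hat x); \tag{1.2}$$

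see Bauschke, Borwein and Combettes [4, Propositions 3.22 and 3.23]. The minimizer is denoted by $\mathrm{Prox}^f_\varphi(\xi)$ and the minimal value by $\mathrm{Env}^f_\varphi(\xi)$. Formula (1.2) is the optimality condition behind the notation $\mathrm{Prox}^f_\varphi=(\nabla f+\partial\varphi)^{-1}$.

**1.3 Mosco stability: earlier work and the present proof.** Following Mosco [11], we write $\text{M-}\lim_{n\to\infty}\varphi_n=\varphi$ when two conditions hold:

(M1) $\liminf_{n\to\infty}\varphi_{i_n}(x_n)\ge\varphi(x)$ for every subsequence $\{\varphi_{i_n}\}_{n\in\mathbb N}$ and every sequence $\{x_n\}_{n\in\mathbb N}$ converging weakly to $x$;

(M2) every $u\in X$ is the norm limit of a sequence $\{u_n\}_{n\in\mathbb N}$ with $\varphi_n(u_n)\to\varphi(u)$.

The stability question is whether $\mathrm{Prox}^f_{\varphi_n}(\xi_n)$ converges to $\mathrm{Prox}^f_{\varphi}(\xi)$ when $\text{M-}\lim_{n\to\infty}\varphi_n=\varphi$ in $\mathcal F_f$ and $\xi_n\to\xi$ in $\operatorname{int}\operatorname{dom} f^*$. The case $f=\frac12\|\cdot\|^2$ in Hilbert space is classical [2, Theorem 3.26]. Butnariu and Resmerita [7] treated functions $\varphi_n$ with a common lower bound, for $f$ strongly coercive or uniformly convex on bounded sets.

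The closest result is that of Butnariu, Resmerita and Sabach [8, Theorem 1]. It gives weak convergence of the proximal points, convergence of the envelopes, and strong convergence for totally convex $f$. It assumes in addition that:

(H1) $f$ is coercive;

(H2) $\{\varphi_n^*(\xi_n)\}_{n\in\mathbb N}$ is bounded from above;

(H3) either $\operatorname{dom} f$ is open, or $f|_{\operatorname{dom} f}$ is continuous and $\operatorname{dom}\varphi_n\subseteq\operatorname{dom} f$ for all $n$.

Their proof first shows, by a case analysis, that $f+\varphi_n$ Mosco-converges to $f+\varphi$. It then uses the theorem that conjugation preserves Mosco convergence to bound the proximal points, and identifies their weak cluster points. Strong convergence is imported from [7, Theorem 2.1].

Our proof needs neither the Mosco convergence of the sums nor that of the conjugates, and it does not use [7]. It applies (M2) at a single point, $\hat x=\mathrm{Prox}^f_\varphi(\xi)$, where $f$ is automatically continuous. This is why (H3) disappears. It does not bound the proximal points in advance, but replaces them by points on a level set of the Bregman distance to $\hat x$, and such a set is always bounded. This is why (H1) and (H2) disappear. Once that distance is shown to tend to zero, weak and strong convergence follow together.

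The ingredients are classical. Moving a minimizer back along a segment is a familiar use of convexity; see Hjort and Pollard [10, Lemma 2] for a finite-dimensional version with norm balls. For convergence of minimizers under the stronger epi-distance convergence, see Beer and Lucchetti [5]. Comparison with a sequence supplied by (M2) is standard [2] and is also used in [8]. Claim 1 below collects known facts, which we reprove: the growth estimate is due to Moreau and Rockafellar [13], the weak convergence statement belongs to the duality theory of Asplund and Rockafellar [1], and the strong one is a basic property of total convexity [6], [12]. Our contribution is to combine them through the splitting (2.5) and the choice of the level set.

**1.4 Monotone operators.** Section 1.4 of [8] asks whether stability extends to the protoresolvents $(\nabla f+A_n)^{-1}$ of graphically convergent maximal monotone operators. In Section 3 we show that it does, at points where the protoresolvents are defined. The convergence is weak in general and strong for totally convex $f$. The proof of the main theorem does not depend on this.

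## 2. The stability theorem and its proof

The following statement is [8, Theorem 1] with (H1), (H2) and (H3) deleted.

**Theorem 1.** *Let $f$ be a Legendre function, and let $\varphi_n,\varphi\in\mathcal F_f$ satisfy $\text{M-}\lim_{n\to\infty}\varphi_n=\varphi$. Let $\xi_n,\xi\in\operatorname{int}\operatorname{dom} f^*$ satisfy $\|\xi_n-\xi\|_*\to0$. Then*

$$\text{w-}\lim_{n\to\infty}\mathrm{Prox}^f_{\varphi_n}(\xi_n)=\mathrm{Prox}^f_{\varphi}(\xi) \tag{2.1}$$

*and*

$$\lim_{n\to\infty}\mathrm{Env}^f_{\varphi_n}(\xi_n)=\mathrm{Env}^f_{\varphi}(\xi). \tag{2.2}$$

*If $f$ is totally convex, then also*

$$\lim_{n\to\infty}\big\|\mathrm{Prox}^f_{\varphi_n}(\xi_n)-\mathrm{Prox}^f_{\varphi}(\xi)\big\|=0. \tag{2.3}$$

**Proof.** Put

$$\hat x_n=\mathrm{Prox}^f_{\varphi_n}(\xi_n),\qquad \hat x=\mathrm{Prox}^f_{\varphi}(\xi),\qquad \eta=\nabla f(\hat x),\qquad D=W^f(\eta,\cdot).$$

Thus $D$ is the Bregman distance to $\hat x$. It is convex, lower semicontinuous, and continuous on $\operatorname{int}\operatorname{dom} f$. By (1.1), it is nonnegative and vanishes exactly at $\hat x$.

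**Claim 1:** *There is $r>0$ such that*

$$D(x)\ge r\|x\|-1,\quad\forall x\in X. \tag{2.4}$$

*If $D(y_n)\to0$, then $y_n\to\hat x$ weakly, and strongly when $f$ is totally convex.*

Since $f^*$ is continuous at $\eta$, there is $r>0$ with $f^*(\eta+\zeta)\le f^*(\eta)+1$ whenever $\|\zeta\|_*\le r$. For such $\zeta$, the Fenchel–Young inequality at $\eta+\zeta$ gives $D(x)\ge\langle\zeta,x\rangle-1$. The supremum over $\zeta$ is (2.4).

Let $D(y_n)\to0$. Then $\{y_n\}_{n\in\mathbb N}$ is bounded by (2.4). Every weak subsequential limit is a zero of the weakly lower semicontinuous function $D$, hence equals $\hat x$. By reflexivity, $y_n\to\hat x$ weakly. Finally, $D$ is nondecreasing along rays from its minimizer $\hat x$, so $\|y_n-\hat x\|\ge t>0$ implies $D(y_n)\ge\nu_f(\hat x,t)$. For totally convex $f$, this can hold for only finitely many $n$. Claim 1 is proved.

Now split $D$ off the function minimized by $\hat x_n$:

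$$\varphi_n+W^f(\xi_n,\cdot)=g_n+D,\qquad g_n:=\varphi_n-\langle\xi_n-\eta,\cdot\rangle+f^*(\xi_n)-f^*(\eta). \tag{2.5}$$

Define $g$ in the same way from $\varphi$ and $\xi$. By (1.2), $\xi-\eta\in\partial\varphi(\hat x)$, which says that *$\hat x$ minimizes $g$ alone*. As $D(\hat x)=0$, we have

$$m:=\min g=g(\hat x)=\mathrm{Env}^f_\varphi(\xi)\in\mathbb R .$$

Since $\xi_n\to\xi$ in norm and $f^*(\xi_n)\to f^*(\xi)$, conditions (M1) and (M2) pass from $\varphi_n,\varphi$ to $g_n,g$. Choose $u_n\to\hat x$ with $g_n(u_n)\to m$. Continuity of $D$ at $\hat x$ gives $D(u_n)\to0$.

**Claim 2:** $D(\hat x_n)\to0$.

Otherwise there are $\varepsilon>0$ and infinitely many $n$ with

$$D(u_n)<\varepsilon<D(\hat x_n)\quad\text{and}\quad u_n\in\operatorname{int}\operatorname{dom} f.$$

For these $n$, the segment $[u_n,\hat x_n]$ lies in $\operatorname{int}\operatorname{dom} f$, where $D$ is continuous. It therefore contains a point $z_n$ with $D(z_n)=\varepsilon$. The convex function $g_n+D$ is minimal at $\hat x_n$, so its value at $z_n$ is at most its value at $u_n$:

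$$g_n(z_n)+\varepsilon\le g_n(u_n)+D(u_n).$$

The right-hand side tends to $m$. By (2.4) the points $z_n$ are bounded, so a subsequence converges weakly to some $z$. Then (M1) gives $g(z)\le m-\varepsilon$, contrary to $m=\min g$. Claim 2 is proved.

Claims 1 and 2 give (2.1) and (2.3). For (2.2), note that

$$g_n(\hat x_n)\le\mathrm{Env}^f_{\varphi_n}(\xi_n)\le g_n(u_n)+D(u_n).$$

The right-hand side tends to $m$. By (2.1) and (M1), the lower limit of the left-hand side is at least $g(\hat x)=m$. □

## 3. Consequences and an extension

Corollaries 1 and 2 of [8] are special cases of Theorem 1. The proof of the first of them in [8] deduces (H2), for $\xi_n=\xi$, from $\xi\in\operatorname{ran}\partial\varphi$. That implication can fail. On $X=\mathbb R$, the functions $\varphi_n(x)=\max\{x/n,-n\}$ Mosco-converge to $\varphi=0$, and $0\in\operatorname{ran}\partial\varphi$, but $\varphi_n^*(0)=n$. Since Theorem 1 does not need (H2), the corollary itself is valid.

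Taking $\varphi_n=\varphi$ in Theorem 1 gives the next statement, which contains [8, Corollary 3].

**Corollary 1.** *If $f$ is a totally convex Legendre function and $\varphi\in\mathcal F_f$, then $\mathrm{Prox}^f_\varphi$ is norm to norm continuous on all of $\operatorname{int}\operatorname{dom} f^*$.*

We turn to the question of Section 1.4. For $f=\frac12\|\cdot\|^2$ in Hilbert space, the answer is [2, Theorem 3.60]. García and Lassonde [9, Lemma 3.1 and Proposition 3.2] treat resolvents built from the duality mapping by testing monotonicity against an approximating pair. The same test, combined with Claim 1, works for every Legendre function.

**Proposition 1.** *Let $f$ be a Legendre function, and let $A_n,A:X\to2^{X^*}$ be monotone operators. Assume that every point of the graph of $A$ is the norm limit of a sequence $(u_n,a_n)$ with $a_n\in A_nu_n$, as is the case under graphical convergence. Let $\xi_n\to\xi$ in norm, and suppose that $\hat x_n,\hat x\in\operatorname{int}\operatorname{dom} f$ satisfy*

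$$\xi_n\in\nabla f(\hat x_n)+A_n\hat x_n,\qquad \xi\in\nabla f(\hat x)+A\hat x .$$

*Then $\hat x_n\to\hat x$ weakly, and strongly if $f$ is totally convex.*

**Proof.** Put $\eta=\nabla f(\hat x)$ and $D=W^f(\eta,\cdot)$. Claim 1 applies, because its proof uses only that $\hat x\in\operatorname{int}\operatorname{dom} f$. Choose $a_n\in A_nu_n$ with $(u_n,a_n)\to(\hat x,\xi-\eta)$. Then $D(u_n)\to0$ and $\delta_n:=\xi_n-a_n-\eta\to0$. Convexity of $D$, followed by monotonicity of $A_n$, gives

$$D(\hat x_n)\le D(u_n)+\langle\nabla f(\hat x_n)-\eta,\hat x_n-u_n\rangle\le D(u_n)+\langle\delta_n,\hat x_n-u_n\rangle .$$

By (2.4), $\|\hat x_n\|\le(D(\hat x_n)+1)/r$. Hence

$$\Big(1-\frac{\|\delta_n\|_*}{r}\Big)D(\hat x_n)\le D(u_n)+\|\delta_n\|_*\Big(\frac1r+\|u_n\|\Big).$$

Thus $D(\hat x_n)\to0$, and Claim 1 completes the proof. □
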